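# Almost Every Kin Graph Has a Bipartite Topology: The Limit of Spurious Link Elimination in Bi-directed Dynamical Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wiener filtering of a bi-directed network of linear dynamical systems returns the kin graph, in which the true edges are mixed with spurious edges between two hop neighbors. The spurious edges are known to be removable for trees. We determine asymptotically the largest class of topologies for which any procedure can remove them using the kin graph. On $n$ nodes this class has $(1+o(1))\,\theta_n2^{n^2/4+n}/\sqrt{2\pi n}$ members, where $\theta_n\approx2.1289$. All but an exponentially small fraction of its members are bipartite, and a quadratic time algorithm attains the bound. In graph theoretic terms, almost every graph square has exactly one square root, and that root is bipartite. For a prescribed average degree $d$, from order $\sqrt{n\ln n}$ up to $(n-1)/2$, we show that the largest reconstructible fraction of topologies is $\exp(-\Theta(d^2\ln(n/d)))$.

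## I. INTRODUCTION

Power grids, buildings and groups of communicating agents consist of units that act on each other in both directions. Often the interconnections must be learned from passively recorded time series. A basic tool is the multivariate Wiener filter, whose nonzero entries identify the kin graph of the network [1]. For bi-directed interactions, the kin graph joins two nodes when their distance in the topology is at most two. Talukdar, Deka, Materassi and Salapaka [2] showed that the spurious links can all be removed, using the kin graph alone, when the topology is a tree containing a path of length four.

In this article we ask how far the tree assumption can be relaxed. There are $n^{n-2}$ trees and $2^{n(n-1)/2}$ graphs on $n$ nodes. How many topologies can a single elimination procedure recover, and what must they look like?

The kin graph is the square of the topology, and square roots of graphs have a long history. A square determines its root up to isomorphism among trees [3], among graphs of girth at least seven [4], and among graphs of girth at least six [5]. Lau [6] finds bipartite roots in polynomial time, whereas recognizing squares is NP-complete in general [7]. A related recovery problem for sparse random graphs is solved in [8]. These works do not bound the size of a recoverable class. Squares have been enumerated up to isomorphism for $n\le12$ [9], and we know of no earlier asymptotic count. In another direction, [10] recovers topologies with cycles from the phase of the Wiener filter under a physical model. Our bounds concern procedures that use only the zero pattern of the filter, or only d-separation, and do not apply to such methods.

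Our main result is that bipartite topologies are the limit. The bipartite graphs recovered by a simple two-coloring algorithm account for all but an exponentially small fraction of all kin graphs. That these graphs can be recovered is easy, and is to be expected from [6]. The contribution is the matching upper bound. We also determine the recoverable fraction, up to a constant in the exponent, when the number of edges is prescribed. At low densities, bipartite topologies turn out to be far from optimal.

The main result is analogous to the theorem of Erdős, Kleitman and Rothschild that almost every triangle-free graph is bipartite [11], and we follow the familiar plan of proving approximate structure before exact structure. However, every graph is an induced subgraph of a square, so there is no forbidden configuration to exploit. As in the counting of sumsets [12], it is the image of a map that must be counted. We compare two descriptions of a square, one through its own edges and one through those of a root. The comparison uses a simple form of the container method [13] and the inequality behind the friendship paradox [14]. The construction at low density borrows from group testing [15].

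Section II fixes notation and Section III formulates the problem. Section IV treats bipartite topologies, and Section V proves that they are optimal. Section VI considers a prescribed number of edges, and Section VII concludes.

## II. PRELIMINARIES

Graphs are simple and undirected, with labelled node set $V=\{1,\dots,n\}$. The set of neighbors of $v$ in $G$ is $N(v)$. Throughout, $n$ is sufficiently large.

*Definition 1 (Square and Root):* The square $G^2$ joins two distinct nodes if they are adjacent or have a common neighbor in $G$. We call $G$ a root of $G^2$. The number of distinct squares on $V$ is denoted by $\kappa(n)$.

*Definition 2 (Inner and Cross Pairs):* Given a partition $(A,B)$ of $V$ into two sides, a pair of nodes is inner if it lies in one side, and cross otherwise.

We use two standard estimates. First, for $x\le1/2$, a set of size $L$ has at most $2^{h(x)L}$ subsets of size at most $xL$, where $h$ is the binary entropy. Second, by Hoeffding's inequality, a binomial variable with $L$ trials deviates from its mean by at least $xL$ in a given direction with probability at most $e^{-2x^2L}$.

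## III. KIN GRAPHS OF BI-DIRECTED LINEAR DYNAMIC GRAPHS

*Definition 3 (Bi-directed LDG [1], [2]):* A linear dynamic graph (LDG) is a system

$$x_j=e_j+\sum_{i\ne j}\mathcal H_{ji}(z)x_i,\qquad j\in V,$$

where the $e_j$ are uncorrelated wide sense stationary processes with positive spectra, and $\mathcal H$ and $(I-\mathcal H)^{-1}$ are stable. It is bi-directed if $\mathcal H_{ji}\neq0$ implies $\mathcal H_{ij}\ne0$. Its topology $G$ joins $i$ and $j$ when $\mathcal H_{ji}\ne0$.

Two nodes are kins if one drives the other or both drive a third. The kin graph of a bi-directed LDG is therefore $G^2$. The Wiener filter that estimates $x_j$ from the other processes uses only kins of $j$, and it uses all of them unless there is a cancellation [1].

*Remark 1:* Every graph $G$ occurs without cancellation. Take unit white noises and $\mathcal H=\epsilon\mathbf A$, where $\mathbf A$ is the adjacency matrix of $G$ and $0<\epsilon<1/n$. The inverse spectral density is $I-2\epsilon\mathbf A+\epsilon^2\mathbf A^2$. Its off-diagonal support, which is the support of the Wiener filters, is exactly $G^2$.

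*Definition 4 (Reconstructible Class):* A class of graphs on $V$ is reconstructible if some procedure returns $G$ from $G^2$ for every $G$ in the class.

A class is reconstructible exactly when its members have distinct squares. The largest reconstructible classes thus have $\kappa(n)$ members.

*Remark 2:* Further d-separation tests do not enlarge these classes. In a bi-directed LDG every ancestral set is a union of connected components. By the moralization criterion [2, Theorem 5.4], d-separation is then the same as separation in $G^2$. Hence $\kappa(n)$ is also the number of Markov equivalence classes of bi-directed topologies.

## IV. NETWORK RECONSTRUCTION FOR BIPARTITE TOPOLOGIES

*Definition 5 (The Class $\mathcal B_n$):* A graph belongs to $\mathcal B_n$ if, for some partition $(A,B)$ of $V$,

1) it has no inner edge,
2) every inner pair has a common neighbor,
3) the cross pairs that are not edges form a connected graph on $V$.

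---

**Algorithm 1** Elimination of spurious edges by two-coloring

**Input:** The kin graph $K$

**Output:** An estimate of the topology

1: Form the complement $\overline K$ of $K$

2: Properly two-color $\overline K$ by breadth first search

3: Delete from $K$ every edge whose ends have the same color

---

Define $b_n:=\frac12\sum_{a=0}^n\binom na2^{a(n-a)}$. Since $a(n-a)=n^2/4-(a-n/2)^2$, Stirling's formula and dominated convergence give

$$b_n=(1+o(1))\,\theta_n\frac{2^{n^2/4+n}}{\sqrt{2\pi n}},\qquad \theta_n:=\sum_{a\in\mathbb Z}2^{-(a-n/2)^2}.\tag{1}$$

The constant $\theta_n$ depends only on the parity of $n$, and is approximately $2.1289$ in both cases.

*Theorem 4.1:* For every $G\in\mathcal B_n$, Algorithm 1 returns $G$ from $G^2$ in $O(n^2)$ steps. Moreover, $|\mathcal B_n|=(1-O(2^{-n/10}))\,b_n$.

*Proof:* By conditions 1) and 2), $G^2$ consists of $G$ and all inner pairs. By 3), its complement is a connected bipartite graph with sides $A$ and $B$. The coloring therefore finds these sides, and the output is $G$. In particular, $G$ determines the unordered partition.

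Fix a partition with both sides of size at least $0.4n$, and choose the cross edges uniformly at random. Conditions 2) and 3) hold if every inner pair has both a common neighbor and a common non-neighbor on the opposite side. This fails with probability at most

$$n^2(3/4)^{0.4n}\le2^{-n/10}.\tag{2}$$

The remaining partitions contribute at most $2^{0.24n^2+n}$ to $b_n$. ∎

## V. OPTIMALITY OF BIPARTITE TOPOLOGIES

In this section we show that very few squares have a root outside $\mathcal B_n$. We first sort all graphs into a small number of types. We then show that only nearly bipartite types produce many squares, and finally count those squares precisely.

Subsets of $V\times V$ consist of ordered pairs and may meet the diagonal. For $D\subseteq V\times V$, write $D(v):=\{u:(v,u)\in D\}$.

*Definition 6 (Template):* An $\eta$-template is a pair $(Q,D)$ of symmetric subsets of $V\times V$ such that, for every $v$, at most $\eta n^2$ elements of $D(v)\times D(v)$ lie outside $Q$. A graph $G$ fits the template if

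1) every pair of distinct nodes in $Q$ is an edge of $G^2$,
2) at most $\eta n^2$ edges of $G$ lie outside $D$,
3) for every $v$, at most $\eta n^2$ elements of $N(v)\times N(v)$ lie outside $Q$.

Thus $Q$ marks where the kin graph carries no information, and $D$ marks where the topology may be dense.

*Theorem 5.1:* For every $\eta\in(0,1/2)$ there are a constant $C(\eta)$ and a family of at most $2^{C(\eta)n}$ $\eta$-templates such that every graph on $V$ fits one of them.

*Proof:* Given $G$, start with $Q=\emptyset$. While some $N(v)\times N(v)$ has more than $\eta^3n^2$ elements outside $Q$, add it to $Q$. This stops within $k:=\lceil\eta^{-3}\rceil$ steps, and conditions 1) and 3) then hold. The Venn diagram of the chosen neighborhoods divides $V$ into at most $2^k$ cells, and $Q$ is a union of products of cells.

Let $C_v$ be the union of the cells $P$ with $|N(v)\cap P|\ge\eta|P|$. Then

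$$|N(v)\setminus C_v|\le\eta n,\qquad|(C_v\times C_v)\setminus Q|\le\eta^{-2}\cdot\eta^3n^2.$$

Put $D:=\{(u,v):u\in C_v,\ v\in C_u\}$. The first inequality gives condition 2), and the second shows that $(Q,D)$ is an $\eta$-template. It is specified by $k$ subsets of $V$ and one set of cells for each node, so $C(\eta)=k+2^k$ suffices. ∎

A square can be described by its edges outside $Q$, or by the edges of a root. The number of squares of graphs that fit $(Q,D)$ is therefore at most

$$\min\left\{2^{(n^2-|Q|)/2},\ 2^{|D|/2+h(\eta)n^2}\right\}.\tag{3}$$

The next theorem describes the templates for which both bounds are large.

*Theorem 5.2:* Consider a sequence of $\eta$-templates with $n\to\infty$, $\eta\to0$, $|D|\ge n^2/2-o(n^2)$ and $|Q|\le n^2/2+o(n^2)$. Then $|D|$ and $|Q|$ both equal $n^2/2+o(n^2)$. Along a subsequence there are partitions $(A,B)$ of $V$ with $|Q\cap(A\times B)|=o(n^2)$ for which one of the following holds:

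- (I) $|A|=n/2+o(n)$, and $D$ contains $o(n^2)$ inner pairs;
- (II) $|A||B|\ge n^2/5$, and $|(A\times A)\setminus D|=o(n^2)$.

*Proof:* Put $\tau:=\sqrt\eta$, $d_u:=|D(u)|$, $\bar d_u:=\max\{d_u,\tau n\}$ and

$$\rho(u,w):=\frac{|D(u)\cap D(w)|}{\bar d_u}\in[0,1].$$

By the symmetry of $D$ and the identity $x/y+y/x=2+(x-y)^2/(xy)$,

$$\sum_{u,w}\rho(u,w)=\sum_{(u,v)\in D}\frac{d_v}{\bar d_u}\ge\sum_{(u,v)\in D}\frac{\bar d_v}{\bar d_u}-\tau n^2\ge|D|+\sum_{(u,v)\in D}\frac{(\bar d_u-\bar d_v)^2}{2n^2}-\tau n^2.$$

By the template property,

$$\sum_{(u,w)\notin Q}\rho(u,w)\le\frac1{\tau n}\sum_v|(D(v)\times D(v))\setminus Q|\le\tau n^2.$$

Combining the two estimates,

$$\sum_{(u,w)\in Q}(1-\rho(u,w))+\sum_{(u,v)\in D}\frac{(\bar d_u-\bar d_v)^2}{2n^2}\le|Q|-|D|+2\tau n^2.\tag{4}$$

The left side is nonnegative. Hence $|D|$ and $|Q|$ are $n^2/2+o(n^2)$, and both sums in (4) are $o(n^2)$. Since $1-\rho(u,w)\ge|D(u)\setminus D(w)|/n$ and $Q$ is symmetric, the first sum gives

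$$\sum_{(u,w)\in Q}|D(u)\,\triangle\,D(w)|=o(n^3).\tag{5}$$

By the Cauchy–Schwarz inequality, the second gives

$$\sum_{(u,v)\in D}|d_u-d_v|=o(n^3).\tag{6}$$

For fixed small $\epsilon>0$ and large $n$, at least $\epsilon n$ nodes have $d_u\ge(1/2-2\epsilon)n$. Using (6) and letting $\epsilon\to0$ slowly, we find a node $u$ such that $X:=D(u)$ satisfies

$$|X|\ge n/2-o(n),\qquad\sum_{v\in X}|d_u-d_v|=o(n^2).$$

All but $o(n^2)$ elements of $X\times X$ lie in $Q$, so (5) gives $\sum_{v,w\in X}|D(v)\triangle D(w)|=o(n^3)$. Write $R\approx R'$ when $|R\triangle R'|=o(n^2)$. Averaging over $v\in X$, we find a set $Y:=D(v)$ with

$$|Y|=|X|+o(n),\qquad D\cap(X\times V)\approx X\times Y.\tag{7}$$

By the template property, all but $o(n^2)$ elements of $Y\times Y$ also lie in $Q$. Pass to a subsequence on which $|X\cap Y|/n$ converges, and put $A:=X$ and $B:=V\setminus X$.

Suppose the limit is zero. Then $|X|$ and $|Y|$ are $n/2+o(n)$, and $|Y\triangle B|=o(n)$. Up to $o(n^2)$ exceptions, $Q$ contains all inner pairs and $D$ contains all cross pairs. This accounts for all but $o(n^2)$ elements of each set. Hence $|Q\cap(A\times B)|=o(n^2)$ and (I) holds.

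Suppose the limit is positive. Restricting (7) to $X\times X$ and using the symmetry of $D$ gives $X\times(X\cap Y)\approx(X\cap Y)\times X$. Thus $|X\setminus Y|\,|X\cap Y|=o(n^2)$. Together with $|Y|=|X|+o(n)$, this yields $|X\triangle Y|=o(n)$, and therefore

$$D\cap(A\times V)\approx A\times A.$$

It follows that $n/2-o(n)\le|A|\le n/\sqrt2+o(n)$, which gives (II). For all but $o(n^2)$ pairs $(a,b)\in A\times B$, the set $D(a)$ contains nearly all of $A$ and $D(b)$ contains nearly none of it, so $|D(a)\triangle D(b)|\ge n/3$. By (5), only $o(n^2)$ of these pairs lie in $Q$. ∎

In case (II), both bounds in (3) are as large as for bipartite graphs, so another argument is needed. The idea is that the edges inside $A$ can be seen only through edges leaving $A$, and many such edges force the kin graph to repeat information.

*Definition 7 (Nearly Bipartite Graph):* A graph is $\beta$-bipartite if there is a partition $(A,B)$ with $\big||A|-n/2\big|\le\beta n$ in which every node has at most $\beta n$ neighbors on its own side.

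*Theorem 5.3:* For every $\beta>0$ there is $c>0$ such that, for large $n$, at most $2^{(1/4-c)n^2}$ squares have a root that is not $\beta$-bipartite.

*Proof:* Otherwise there are at least $2^{n^2/4-o(n^2)}$ such squares along a sequence of $n$. Let $\eta\to0$ so slowly that $C(\eta)=o(n)$. By Theorem 5.1, there is a template $(Q,D)$ such that the graphs that fit it and are not $\beta$-bipartite have at least $2^{n^2/4-o(n^2)}$ distinct squares. By (3), Theorem 5.2 applies. The estimates below are uniform over the graphs $G$ that fit this template.

*Case (I).* The graph $G$ has $o(n^2)$ inner edges. For every $v$, condition 3) gives

$$|N(v)\cap A|\,|N(v)\cap B|\le\eta n^2+|Q\cap(A\times B)|=o(n^2).$$

So every node has at most $\beta n/2$ neighbors on one of the two sides. Simultaneously move every node with more than $\beta n/2$ neighbors on its own side to the other side. Only $o(n)$ nodes move, and the new partition shows that $G$ is $\beta$-bipartite. This contradicts the choice of the template.

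*Case (II).* Let $F$ be the set of unordered pairs of distinct nodes outside $Q$. It has $n^2/4+o(n^2)$ elements and contains all but $o(n^2)$ cross pairs. The square $G^2$ is determined by its edges in $F$. Put $t:=\lfloor n/100\rfloor$ and $L:=\binom t2$. Every $G$ falls under one of three alternatives.

(a) *There is no matching of $t$ cross edges in $G$.* The ends of a maximal cross matching form a set $T$ of at most $2t$ nodes that meets every cross edge. If $a\in A\setminus T$ and $b\in B\setminus T$, then $ab$ is not an edge, and every common neighbor of $a$ and $b$ lies in $T$. The cross edges of $G^2$ are therefore determined by $T$ and the neighborhoods of its nodes in $G$ and in $G^2$. These data have at most $2^{n+4tn}$ values. Also, $F$ contains at most $n^2/4-n^2/5+o(n^2)$ inner pairs. This alternative yields at most $2^{0.09n^2+o(n^2)}$ squares.

In the other two alternatives, fix a matching $a_1b_1,\dots,a_tb_t$ of $G$ with $a_i\in A$ and $b_i\in B$. There are $2^{o(n^2)}$ choices for it.

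(b) *Fewer than $0.4L$ of the pairs $a_ia_j$ are edges of $G$.* Here we count roots. The unordered pairs in $D$, together with the pairs $a_ia_j$, form a set of size $n^2/4+o(n^2)$. By Hoeffding's inequality, at most a fraction $e^{-2(0.1)^2L}$ of its subsets contain so few pairs $a_ia_j$. The edges of $G$ outside this set have $2^{o(n^2)}$ choices.

(c) *At least $0.4L$ of the pairs $a_ia_j$ are edges of $G$.* Here we count squares. Each such edge forces both $a_ib_j$ and $a_jb_i$ into $G^2$. The set $F$, together with the $2L$ pairs $a_ib_j$ for $i\ne j$, has size $n^2/4+o(n^2)$. In a uniformly random subset of it, the number of pairs $\{i,j\}$ with both $a_ib_j$ and $a_jb_i$ present is binomial with parameters $L$ and $1/4$. It reaches $0.4L$ with probability at most $e^{-2(0.15)^2L}$.

Since $L=\Theta(n^2)$, the three alternatives together yield at most $2^{n^2/4-\Omega(n^2)}$ squares, which is a contradiction. ∎

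It remains to treat nearly bipartite roots. Again we count either the root or the square, depending on which has the shorter description.

*Theorem 5.4:* For large $n$, at most $2^{-n/3000}\,b_n$ squares on $V$ have a root outside $\mathcal B_n$.

*Proof:* Fix $\beta\in(0,0.1)$ with $h(\beta)\le10^{-6}$. By Theorem 5.3 and (1), squares with a root that is not $\beta$-bipartite are negligible. Consider a $\beta$-bipartite root $G$ with partition $(A,B)$. Both sides have size between $0.4n$ and $0.6n$.

Call an inner pair $\{u,v\}$, with opposite side $S$, *deficient* if

$$N(u)\cap N(v)\cap S=\emptyset\quad\text{or}\quad|(N(u)\cup N(v))\cap S|<0.7|S|.$$

This depends only on the cross edges. For uniformly random cross edges:

- a given inner pair is deficient with probability at most $(3/4)^{0.4n}+e^{-0.002n}\le2^{-n/500}$;
- a given node is adjacent to at least $70\%$ of the opposite side with probability at most $e^{-0.032n}\le2^{-n/25}$.

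Events of the first kind are independent for disjoint pairs on one side. Events of the second kind are independent for distinct nodes on one side.

Choose a maximal family of disjoint deficient pairs, of size $s$, and a maximal matching of inner edges, of size $t$. We fix $(A,B)$, $s$ and $t$, and count the possible squares.

*Case 1: $s\ge1$ and $t\le100s$.* We count roots. Every inner edge meets one of the $2t$ matched nodes, and each of these has at most $\beta n$ inner neighbors. So the inner edges have at most $(n2^{h(\beta)n})^{2t}$ choices. The deficient family has at most $n^{2s}$ choices, and at least $s/2$ of its pairs lie on one side. The number of roots is thus at most

$$\left(n2^{h(\beta)n}\right)^{200s}n^{2s}\,2^{|A||B|-sn/1000}\le2^{n^2/4-n/2000}.$$

*Case 2: $t>100s$.* We count squares. Let $W$ be the set of $2s$ nodes in the deficient family. By maximality, no inner pair disjoint from $W$ is deficient, so every such pair is an edge of $G^2$. The inner edges of $G^2$ therefore have at most $(n2^{0.6n})^{2s}\le n^t2^{0.012tn}$ choices.

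At least $t-2s\ge0.98t$ matching edges avoid $W$. If $uv$ is one of them, then both $u$ and $v$ are adjacent in $G^2$ to all of $(N(u)\cup N(v))\cap S$, which is at least $70\%$ of $S$. At least half of these edges lie on one side. That side thus contains $\lceil0.98t\rceil$ nodes adjacent in $G^2$ to at least $70\%$ of the opposite side, and these nodes can be chosen in at most $n^t$ ways. The number of squares is at most

$$n^{2t}\,2^{0.012tn}\,2^{|A||B|-0.98tn/25}\le2^{n^2/4-n/50}.$$

*Case 3: $s=t=0$.* There are no inner edges. By (2), at most $2^{n^2/4-n/10}$ such graphs lie outside $\mathcal B_n$.

Summing over at most $2^n$ partitions and $n^2$ values of $(s,t)$ gives at most $n^22^{n^2/4+n-n/2000}$ squares. Comparison with (1) completes the proof. ∎

We can now state the limit of reconstruction from the kin graph.

*Corollary 5.1:* The following hold as $n\to\infty$.

1) The number of kin graphs of bi-directed LDGs on $n$ nodes, which is the largest size of a reconstructible class, is
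$$\kappa(n)=\left(1+O(2^{-n/3000})\right)b_n=(1+o(1))\,\theta_n\frac{2^{n^2/4+n}}{\sqrt{2\pi n}}.$$
2) Every reconstructible class has at most $2^{-n/3000}b_n$ members outside $\mathcal B_n$.
3) All but a fraction $O(2^{-n/3000})$ of the kin graphs arise from exactly one topology. That topology is bipartite, and Algorithm 1 returns it.

*Proof:* By Theorem 4.1, the members of $\mathcal B_n$ have distinct squares. Theorem 5.4 then gives $|\mathcal B_n|\le\kappa(n)\le|\mathcal B_n|+2^{-n/3000}b_n$, which proves 1). The members of any reconstructible class have distinct squares, so Theorem 5.4 also gives 2). A square not counted in Theorem 5.4 has all of its roots in $\mathcal B_n$, and hence has only one. This proves 3). ∎

## VI. NETWORKS WITH A PRESCRIBED NUMBER OF EDGES

A typical member of $\mathcal B_n$ has about $n^2/8$ edges. We now ask what is possible at other densities. Let $M:=\binom n2$, and let $\kappa(n,m)$ be the number of distinct squares of graphs with $m$ edges. Put $p:=m/M$ and $\ell:=\ln(1/p)$. The largest fraction of these topologies that one procedure can reconstruct is

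$$f(n,m):=\kappa(n,m)\Big/\binom Mm.$$

Throughout this section we assume

$$10\sqrt{(\ln n)/n}\le p\le1/2.\tag{8}$$

We need two known inequalities.

*Janson's inequality* [16, Theorem 2.14]. Let $R$ contain each element of a finite set independently, and let $S_1,S_2,\dots$ be fixed subsets. Put $\mu:=\sum_i\Pr(S_i\subseteq R)$. Let $\Delta$ be the sum of $\Pr(S_i\cup S_j\subseteq R)$ over ordered pairs $(i,j)$ with $S_i\cap S_j\ne\emptyset$, including $i=j$. Then $R$ contains no $S_i$ with probability at most $e^{-\mu^2/(2\Delta)}$.

*Finner's inequality* [17]. If events $E_1,\dots,E_n$ are determined by independent variables, each of which affects at most two of the events, then $\Pr(\bigcap_xE_x)\le\prod_x\Pr(E_x)^{1/2}$.

*Theorem 6.1:* There is an absolute constant $c_1>0$ such that, under (8), $f(n,m)\le\exp(-c_1n^2p^2\ell)$.

*Proof:* Put $r:=\lfloor1/p\rfloor$ and $k:=\lfloor np\ell/10\rfloor$. Then $1/2\le rp\le1$ and $k\to\infty$. By (8), the number of graphs with at most $kr$ edges is at most

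$$n^{2kr}\le e^{knp/50}.\tag{9}$$

Call a square *rich* if its complement contains a graph with $kr$ edges and maximum degree at most $r$.

If a square is not rich, take a maximal subgraph $J$ of its complement with maximum degree at most $r$. It has fewer than $kr$ edges, so at most $2k$ nodes have degree $r$ in $J$. Every edge of the complement outside $J$ meets one of these nodes. The number of squares that are not rich is therefore at most

$$e^{knp/50}(n2^n)^{2k}\le e^{2kn}\le e^{0.2n^2p\ell}.$$

Since $\binom Mm\ge e^{m\ell}\ge e^{0.4n^2p\ell}$, these squares contribute at most $e^{-0.2n^2p\ell}$ to $f(n,m)$.

For rich squares we count roots. Let $G$ contain each pair independently with probability $p$, and fix $J$ with $kr$ edges and maximum degree at most $r$. Let $E_x$ be the event that $N(x)$ contains no edge of $J$. Apply Janson's inequality to the edges of $J$ that avoid $x$. Here

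$$\mu\ge(k-1)rp^2\ge(k-1)p/2,\qquad\Delta\le\mu(1+2rp)\le3\mu,$$

so $\Pr(E_x)\le e^{-(k-1)p/12}$.

If $J$ lies in the complement of $G^2$, then all the $E_x$ occur. By Finner's inequality, this has probability at most $e^{-(k-1)np/24}$. By (9), $G^2$ is rich with probability at most $e^{-knp/50}$. The most likely number of edges of $G$ is $m$, so conditioning on this number multiplies the bound by at most $M+1$. Rich squares thus contribute at most $(M+1)e^{-knp/50}$ to $f(n,m)$. Since $knp=\Theta(n^2p^2\ell)$ and $n^2p^2\ge n$, the theorem follows. ∎

The bound is attained by letting a few nodes of low degree act as probes. In the kin graph, a probe reveals the union of the neighborhoods of the nodes it touches, as a pooled test does in group testing.

*Theorem 6.2:* There is an absolute constant $c_2$ such that, under (8), $f(n,m)\ge\exp(-c_2n^2p^2\ell)$.

*Proof:* Let $p_0$ be a small absolute constant. For $p\ge p_0$, the trivial bound $f(n,m)\ge2^{-M}$ suffices. For $p<p_0$, put $k:=\lceil24np\ell\rceil$ and $r:=\lfloor1/(5p)\rfloor$. We choose $p_0$ so that $k\le n/10$, $r\ge1/(6p)$ and $M-m\ge0.4n^2$. Note that $kr=O(n\ln n)<m$.

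Designate $k$ nodes as probes, and let $U$ be the set of the other nodes. Join each probe to an independent uniformly random $r$-subset of $U$. On $U$, place an independent uniformly random graph $G_U$ with $m':=m-kr$ edges. The resulting graph $G$ has $m$ edges.

Say that a probe *clears* a pair in $U$ if it is adjacent in $G$ to one node of the pair and is not adjacent in $G^2$ to the other. An edge of $G_U$ is never cleared.

With probability $1-o(1)$, every closed neighborhood in $G_U$ has at most $2np$ nodes, by the Chernoff bound for hypergeometric variables [16, Theorem 2.10]. Fix such a $G_U$ and a non-adjacent pair $\{u,v\}$ in $U$. A probe clears this pair if its subset contains $v$ and misses the closed neighborhood of $u$. This happens with probability at least

$$\frac r{|U|}\left(1-\frac{2np\,r}{|U|-1}\right)\ge\frac r{2n}\ge\frac1{12np}.$$

The pair therefore remains uncleared with probability at most $e^{-k/(12np)}\le p^2$. By Markov's inequality and averaging, we can fix the probe subsets so that at least one third of the graphs $G_U$ leave at most $y:=n^2p^2$ non-edges uncleared.

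With the probes fixed, $G^2$ determines the set of uncleared pairs. For the graphs just selected, this set has at most $m'+y$ elements and contains all edges of $G_U$. At most $\binom{m'+\lfloor y\rfloor}{m'}\le(e/p)^y$ of these graphs can thus share a square. With $M':=\binom{n-k}2\ge M-kn$, we obtain

$$f(n,m)\ge\frac13\left(\frac pe\right)^y\frac{\binom{M'}{m'}}{\binom M{m'}}\cdot\frac{\binom M{m'}}{\binom Mm}\ge\frac13\left(\frac pe\right)^y\left(1-\frac{kn}{M-m}\right)^mM^{-kr}.$$

Since $kn/(M-m)\le1/4$ and (8) holds, each of the last two factors is $e^{-O(knp)}$. Both $knp$ and $y\ln(e/p)$ are $O(n^2p^2\ell)$. ∎

*Remark 3:* Under (8), the bipartite graphs form a fraction at most $2^n(n^2/(4M))^m=e^{-\Theta(n^2p)}$ of the graphs with $m$ edges. When $p$ is below a small constant, this is exponentially smaller than the bound of Theorem 6.2. The optimality of bipartite topologies therefore does not extend to all prescribed densities.

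## VII. CONCLUSIONS

Elimination of spurious links from the kin graph extends from trees to almost all bipartite topologies, and no procedure recovers more topologies by a factor larger than $1+O(2^{-n/3000})$. For almost every kin graph, no prior knowledge of the topology is needed. At a prescribed density $p$ in the range (8), the best recoverable fraction is $\exp(-\Theta(n^2p^2\ln(1/p)))$. Exceeding these limits requires information beyond the zero pattern of the Wiener filter.

The results are asymptotic, and the proof of Theorem 5.3 gives no explicit value of $n$ from which they hold. It remains open at which densities bipartite topologies are optimal.
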